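# A Short Proof of the Entropy Bound for the Logarithmic Loss of Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cesa-Bianchi and Lugosi bounded the minimax regret of an arbitrary class of predictors, under logarithmic loss, by a metric entropy plus an entropy integral. We give a short, self-contained proof of their theorem that uses no empirical process theory. Hölder's inequality shows that the minimax regret of $N$ predictors, each within distance $r$ of a second finite class, exceeds the regret of that class by at most $r\sqrt{2\ln N}$. Summing over successive covers proves the theorem, with the constant $24$ lowered to $6\sqrt2$. The same computation removes the $\ln\ln n$ term from their bound for parametric classes.

**Keywords:** Universal prediction, universal coding, minimax regret, metric entropy, Rényi divergence.

## 1. Introduction

A forecaster watches a sequence $y_1,\ldots,y_n$ about which nothing is assumed. Before each outcome it announces a probability density, and it then pays minus the logarithm of the value that this density gives to the outcome. Its regret is the amount by which its total payment exceeds that of the best member, in hindsight, of a fixed class $\mathcal F$ of "experts". In data compression the payments are code lengths, and the smallest regret that can be guaranteed is the worst-case redundancy of $\mathcal F$.

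Shtarkov [14] found an exact formula for this minimax regret. Opper and Haussler [10] bounded it through covering numbers when the experts are i.i.d. distributions. Cesa-Bianchi and Lugosi [5, Theorem 3] then proved a bound valid for all classes of experts (see also [6, Chapter 9]). Their theorem is the subject of this note.

Later work has mostly changed the metric or the setting. Grünwald and Mehta [7] treat i.i.d. experts using Talagrand's inequality, and Mourtada [9] treats Gaussian experts. Rakhlin and Sridharan [12] and Jia, Polyanskiy, and Rakhlin [8] chain a random process over sequential covers. Bilodeau, Foster, and Roy [2] and Wu *et al.* [15] avoid chaining by using a single cover, but their bounds contain a term proportional to $n$ times the covering radius in place of the entropy integral of [5].

**Definitions.** The outcomes lie in a space $\mathcal Y$ with a $\sigma$-finite measure $\mu$. We write $\nu$ for the product measure on $\mathcal Y^n$ and $y^t$ for $(y_1,\ldots,y_t)$. A *prediction strategy* is a probability density with respect to $\nu$. An *expert* $f$ is a strategy given by its conditional densities, so that $f(y^n)=\prod_{t=1}^n f(y_t|y^{t-1})$. The *minimax regret* of a nonempty class $\mathcal F$ of experts is

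$$R_n(\mathcal F)=\inf_p\,\sup_{y^n}\,\ln\frac{\sup_{f\in\mathcal F}f(y^n)}{p(y^n)} .$$

That is, $R_n(\mathcal F)$ is the infimum of the numbers $c$ for which some strategy $p$ satisfies $f\le e^cp$ everywhere for all $f\in\mathcal F$.

Our contribution is a simpler proof of the theorem of [5]. The original proof splits $\mathcal F$ into cells and mixes their optimal predictors. Within each cell it bounds the regret by the expected supremum of a family of martingales, to which it applies the Hoeffding–Azuma inequality and Dudley's entropy bound. We instead compare the minimax regrets of two successive covers directly. The quantities to be summed are then real numbers, and the partition, the mixture and the random process all disappear. The individual estimates have precedents, credited in Section 3, but to our knowledge the comparison (Lemma 4) and the resulting proof are new.

Section 2 recalls Shtarkov's formula, Section 3 proves the bound, and Section 4 applies the argument to parametric classes.

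## 2. Shtarkov's theorem for finite classes

We need Shtarkov's formula only for a finite class $\mathcal G$. Write $M_{\mathcal G}=\max_{g\in\mathcal G}g$ for the pointwise maximum of the joint densities.

**PROPOSITION 1.** *(Shtarkov, [14]) Every finite class $\mathcal G$ satisfies*

$$R_n(\mathcal G)=\ln\int M_{\mathcal G}\,d\nu ,\qquad\text{and hence}\qquad 0\le R_n(\mathcal G)\le\ln|\mathcal G| .$$

**Proof.** Let $S=\int M_{\mathcal G}\,d\nu$. Then $1\le S\le|\mathcal G|$, because $M_{\mathcal G}$ lies between any one of the densities and their sum. Integrating $M_{\mathcal G}\le e^cp$ gives $c\ge\ln S$, and $p=M_{\mathcal G}/S$ attains $c=\ln S$. □

## 3. Main result

Following [5], we measure the distance between two experts by

$$d(f,g)=\sqrt{\sum_{t=1}^n d_t(f,g)^2},\qquad d_t(f,g)=\sup_{y^t}\left|\ln f(y_t|y^{t-1})-\ln g(y_t|y^{t-1})\right| .$$

Densities may vanish if we read $\ln0-\ln0$ as $0$. Experts at finite distance then have the same zeros, and an integrand of the form $0/0$ is taken to be $0$.

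An *$\varepsilon$-cover* of $\mathcal F$ is a set of experts, not necessarily in $\mathcal F$, that has an element within distance $\varepsilon$ of each $f\in\mathcal F$. The least size of an $\varepsilon$-cover is denoted by $N(\mathcal F,\varepsilon)$.

**THEOREM 2.** *Every class $\mathcal F$ of experts satisfies*

$$R_n(\mathcal F)\le\inf_{\varepsilon>0}\left(\ln N(\mathcal F,\varepsilon)+6\sqrt2\int_0^{\varepsilon/2}\sqrt{\ln N(\mathcal F,\delta)}\,d\delta\right).$$

**Remark.** Theorem 3 of [5] is the same statement with the larger term $24\int_0^\varepsilon$ in place of $6\sqrt2\int_0^{\varepsilon/2}$.

We first bound the Rényi divergence between nearby experts. This estimate is known in differential privacy (Bun and Steinke [4, Proposition 3.3 and Lemma 2.2]). We prove it by the variance argument commonly used for Hoeffding's lemma (see, e.g., [3]).

**LEMMA 3.** *If $d(f,g)\le r<\infty$ and $\lambda>0$, then*

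$$\int\frac{f^{1+\lambda}}{g^{\lambda}}\,d\nu\le e^{\lambda(1+\lambda)r^2/2} .$$

**Proof.** Fix $t$ and $y^{t-1}$. Write $u=f(\cdot|y^{t-1})$, $v=g(\cdot|y^{t-1})$ and $d_t=d_t(f,g)$. The function $X=\ln u-\ln v$ satisfies $|X|\le d_t$. Let

$$\psi(s)=\ln\int_{\mathcal Y}e^{sX}v\,d\mu .$$

Since $v$ and $u$ are densities, $\psi(0)=\psi(1)=0$. The second derivative $\psi''(s)$ is the variance of $X$ under the density $e^{sX-\psi(s)}v$, so it is at most $d_t^2$. Thus $\psi(s)-s(s-1)d_t^2/2$ is concave and vanishes at $0$ and $1$. It is therefore nonpositive at $s=1+\lambda$, which means that

$$\int_{\mathcal Y}\frac{u^{1+\lambda}}{v^\lambda}\,d\mu\le e^{\lambda(1+\lambda)d_t^2/2} .$$

This holds for every $t$ and $y^{t-1}$. Integrating $f^{1+\lambda}/g^\lambda$ over $y_n,y_{n-1},\ldots,y_1$ in turn proves the lemma. □

The next lemma is the key step.

**LEMMA 4.** *Let $\mathcal G$ and $\mathcal H$ be finite classes such that each $g\in\mathcal G$ is within distance $r$ of some $h_g\in\mathcal H$. Then*

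$$R_n(\mathcal G)\le R_n(\mathcal H)+r\sqrt{2\ln|\mathcal G|} .$$

**Proof.** For every $\lambda>0$,

$$\frac{\left(\int M_{\mathcal G}\,d\nu\right)^{1+\lambda}}{\left(\int M_{\mathcal H}\,d\nu\right)^{\lambda}}
\;\le\;\int\frac{M_{\mathcal G}^{1+\lambda}}{M_{\mathcal H}^{\lambda}}\,d\nu
\;\le\;\sum_{g\in\mathcal G}\int\frac{g^{1+\lambda}}{h_g^{\lambda}}\,d\nu
\;\le\;|\mathcal G|\,e^{\lambda(1+\lambda)r^2/2} .$$

The first step is Hölder's inequality for the product $M_{\mathcal G}=(M_{\mathcal G}^{1+\lambda}/M_{\mathcal H}^\lambda)^{1/(1+\lambda)}\cdot M_{\mathcal H}^{\lambda/(1+\lambda)}$. The second bounds a maximum by a sum and uses $M_{\mathcal H}\ge h_g$. The third is Lemma 3. Taking logarithms, using Proposition 1 and dividing by $1+\lambda$, we get

$$R_n(\mathcal G)\le R_n(\mathcal H)+\frac{\ln|\mathcal G|-R_n(\mathcal H)}{1+\lambda}+\frac{\lambda r^2}{2} . \tag{1}$$

As $R_n(\mathcal H)\ge0$, the last two terms add up to at most $(\ln|\mathcal G|)/\lambda+\lambda r^2/2$. The infimum of this over $\lambda>0$ is $r\sqrt{2\ln|\mathcal G|}$. □

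**Proof.** (Theorem 2) Fix $\varepsilon>0$. We may assume that all covering numbers are finite, since otherwise the integral is infinite. For $j\ge0$ put $\varepsilon_j=2^{-j}\varepsilon$, and let $\mathcal G_j$ be an $\varepsilon_j$-cover of $\mathcal F$ of least size.

Let $j\ge1$. By minimality, each element of $\mathcal G_j$ is within $\varepsilon_j$ of an element of $\mathcal F$, and hence within $\varepsilon_j+\varepsilon_{j-1}=3\varepsilon_j$ of an element of $\mathcal G_{j-1}$. Lemma 4 and the monotonicity of $N(\mathcal F,\cdot)$ give

$$R_n(\mathcal G_j)-R_n(\mathcal G_{j-1})\le3\varepsilon_j\sqrt{2\ln N(\mathcal F,\varepsilon_j)}\le6\sqrt2\int_{\varepsilon_{j+1}}^{\varepsilon_j}\sqrt{\ln N(\mathcal F,\delta)}\,d\delta .$$

Summing over $j=1,\ldots,m$ and using $R_n(\mathcal G_0)\le\ln|\mathcal G_0|$, we obtain

$$R_n(\mathcal G_m)\le\ln N(\mathcal F,\varepsilon)+6\sqrt2\int_0^{\varepsilon/2}\sqrt{\ln N(\mathcal F,\delta)}\,d\delta .$$

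Finally, $\sum_td_t(f,g)\le\sqrt n\,d(f,g)$ by the Cauchy–Schwarz inequality. Each $f\in\mathcal F$ therefore satisfies $f\le e^{\sqrt n\,\varepsilon_m}M_{\mathcal G_m}$ everywhere, so

$$R_n(\mathcal F)\le R_n(\mathcal G_m)+\sqrt n\,\varepsilon_m . \tag{2}$$

Letting $m\to\infty$ completes the proof. □

**Remark.** Three devices above are classical. The dyadic sequence of covers is the chaining idea of Kolmogorov and Dudley. Replacing a maximum by a sum and then tuning an exponent is the usual way to bound finite maxima, as in [5, Lemma 8]. Bounding $\int M_{\mathcal G}\,d\nu$ through Rényi divergences from an auxiliary density underlies Arimoto's converse for channel coding [1, 11]. What we add is to take as auxiliary density the minimax strategy of the next coarser cover, which turns that bound into a recursion for the regret.

**Remark.** The theorem of [5] follows wherever the centers of the covers are required to lie. Forcing them into $\mathcal F$ only increases the covering numbers. Allowing them in a larger metric space, say of unnormalized functions, gives covering numbers $N'$ with $N(\mathcal F,2\delta)\le N'(\mathcal F,\delta)$. Theorem 2 at radius $2\varepsilon$ then gives the bound for $N'$ with the constant $12\sqrt2<24$.

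## 4. An application to parametric classes

Suppose that, for some $k,c>0$,

$$\ln N(\mathcal F,\delta)\le k\ln\frac{c\sqrt n}{\delta}\qquad\text{for }0<\delta\le c\sqrt n . \tag{3}$$

For such classes, Corollary 6 of [5] gives $R_n(\mathcal F)\le\frac k2\ln n+\frac k2\ln\ln n+O(1)$, and its authors leave open whether the second term is needed. Bounds without it are known under smoothness assumptions on the parametrization [13, 15]. Keeping the negative term in (1) shows that (3) alone suffices.

**COROLLARY 5.** *If (3) holds and $n\ge k/(25c^2)$, then*

$$R_n(\mathcal F)\le\frac k2\ln\frac nk+k\ln(5ec) .$$

**Proof.** The right-hand side of (1) is increasing in $R_n(\mathcal H)$, which may therefore be replaced by any upper bound $b$. Optimizing over $\lambda$ as before, we find that in the setting of Lemma 4, for any $L\ge0$,

$$R_n(\mathcal H)\le b\ \text{ and }\ \ln|\mathcal G|\le b+L\qquad\text{imply}\qquad R_n(\mathcal G)\le b+r\sqrt{2L} . \tag{4}$$

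Take $\varepsilon=\sqrt k/5\le c\sqrt n$, and let $\varepsilon_j$ and $\mathcal G_j$ be as in the proof of Theorem 2. Define

$$b_0=k\ln\frac{c\sqrt n}{\varepsilon},\qquad b_j=b_{j-1}+3\varepsilon_j\sqrt{2jk\ln2}\quad(j\ge1).$$

By (3), we have $R_n(\mathcal G_0)\le b_0$ and $\ln|\mathcal G_j|\le b_0+jk\ln2\le b_{j-1}+jk\ln2$. Induction using (4) gives $R_n(\mathcal G_j)\le b_j$ for all $j$.

By Jensen's inequality, $\sum_{j\ge1}2^{-j}\sqrt j\le\big(\sum_{j\ge1}j2^{-j}\big)^{1/2}=\sqrt2$. Since $36\ln2<25$, it follows that for every $m$,

$$b_m\le b_0+6\varepsilon\sqrt{k\ln2}\le b_0+k=\frac k2\ln\frac nk+k\ln(5ec) .$$

Now let $m\to\infty$ in (2). □
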